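# A short proof of the destructive-node criteria for multi-agent controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Chen and Yu showed that a single-integrator leader–follower system on a connected, undirected, unweighted graph with five nodes is controllable exactly when its followers contain no double, triple or quadruple controllability destructive nodes. Their treatment of quadruples rests on a list of 49 candidate graphs. This paper gives a proof in which no candidates are listed. The key step takes three rows of the Laplacian eigenvalue equation and recovers the topology from one inequality and one parity observation. Their results on pairs, triples and designed quadruples in connected graphs of any size are proved along the way.

## 1 Introduction

Whether a few leaders can steer a network of agents depends on the communication graph, and one would like to read the answer from the edges. Criteria of this kind that are both necessary and sufficient are scarce, and even for small graphs they have required long case analyses.

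The leader–follower controllability problem goes back to Tanner [10], who gave a spectral test. In the form used here, the test says that controllability fails exactly when a Laplacian eigenvector vanishes at all leaders [6]. On the graphical side, a symmetry that fixes the leader is a known obstruction [9]. Laplacian eigenvectors with zero entries have also been studied for their own sake, through graph operations [8, 1] and catalogues of small graphs [2].

Ji, Chen and Yu [4] introduced double, triple and quadruple controllability destructive (DCD, TCD and QCD) nodes. Their main result uses these to characterize controllability on five nodes for every choice of leaders. The approach was later carried to six nodes [5]. Dai, Yu and Xie [3] found a short zero-sum argument that handles pairs and triples. They noted that the edges inside the set begin to matter at four nodes, and left that case for further study. For quadruples, the only proof known to me is the one in [4]. It draws 49 candidate graphs, derives degree conditions for one of the eleven possible follower subgraphs, and refers the other ten to similar calculations.

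The contribution of this paper is the proof of Lemma 2, which replaces that enumeration by two subtractions. The argument for pairs and triples is that of [3], and it is proved again here for completeness. Theorems 1–4 correspond to the theorems with the same numbers in [4], and Theorem 4 is the main one. Beyond elementary linear algebra, only the Popov–Belevitch–Hautus test is used without proof.

## 2 Preliminaries

Throughout, $\mathcal G$ is a connected, simple, undirected, unweighted graph with node set $\mathcal V$. Its adjacency matrix is $A$, with entries $A_{ij}\in\{0,1\}$, its Laplacian is $\mathcal L$, and $\mathcal N_k$ is the set of neighbors of $k$. The nodes are divided into a nonempty set of leaders and a nonempty set of followers. Each follower is a single integrator driven by the sum of its neighbors' relative states, so that
$$\dot x=-\mathcal Fx-\mathcal Rz. \tag{1}$$
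Here $x$ collects the follower states and the input $z$ collects the leader states. The matrices $\mathcal F$ and $\mathcal R$ are the follower–follower and follower–leader blocks of $\mathcal L$.

The *support* of a vector is the set of nodes at which it is nonzero. At node $k$, the equation $\mathcal Ly=\lambda y$ reads
$$\lambda y_k=\sum_{i\in\mathcal N_k}(y_k-y_i). \tag{2}$$
Since $\mathcal L$ is symmetric, eigenvectors are taken to be real, and every nonzero $\mathcal L$-invariant subspace contains one.

**Proposition 1** ([10, 6]). *System (1) is uncontrollable if and only if $\mathcal L$ has an eigenvector whose support consists of followers.*

*Proof.* The Popov–Belevitch–Hautus test [7] states that $\dot x=Mx+Bz$ is uncontrollable if and only if $w^TB=0$ for some left eigenvector $w$ of $M$. As $\mathcal F$ is symmetric, for (1) this means $\mathcal Fw=\lambda w$ and $\mathcal R^Tw=0$ for some real $w\ne0$. These two equations say that $w$, extended by zeros at the leaders, is an eigenvector of $\mathcal L$. ∎

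Call a set $S\subsetneq\mathcal V$ *homogeneous* if $|S|\ge2$ and each node outside $S$ is adjacent to all of $S$ or to none of it. The next lemma is essentially Proposition 3 and Lemma 1 of [3].

**Lemma 1.**

(i) *If the followers contain a homogeneous set, then (1) is uncontrollable.*

(ii) *Let $y$ be an eigenvector of $\mathcal L$ with support $S\neq\mathcal V$. For each $k\notin S$, the entries of $y$ sum to zero over $S\cap\mathcal N_k$ and over $S\setminus\mathcal N_k$. Hence neither set is a singleton.*

(iii) *If $|S|\le3$ in (ii), then $S$ is homogeneous.*

*Proof.* (i) Let $S$ be the homogeneous set, and let $W\ne\{0\}$ be the space of vectors that vanish outside $S$ and sum to zero. For $y\in W$ and $k\notin S$,
$$(\mathcal Ly)_k=-\sum_{i\in S\cap\mathcal N_k}y_i=0.$$
Also $\mathbf 1^T\mathcal Ly=0$. Thus $W$ is invariant, and Proposition 1 applies.

(ii) The vector $y$ is not constant and $\mathcal G$ is connected, so $\lambda\ne0$ and $\mathbf 1^Ty=0$. The sum over $S\cap\mathcal N_k$ vanishes by (2), and therefore so does the sum over the rest of $S$.

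(iii) By (ii), $|S|\ne1$. Any division of two or three nodes into two nonempty parts has a singleton part. So for each $k\notin S$, one of the two sets in (ii) is empty. ∎

## 3 Controllability destructive nodes

### 3.1 Double destructive nodes

**Definition 1.** Two nodes are *DCD nodes* if they form a homogeneous set.

**Theorem 1.** *Let $p,q$ be distinct nodes and $|\mathcal V|\ge3$. Some choice of leaders from $\mathcal V\setminus\{p,q\}$ makes (1) controllable if and only if $p,q$ are not DCD nodes.*

*Proof.* If they are DCD nodes, every such choice fails by Lemma 1(i). Conversely, suppose that taking all of $\mathcal V\setminus\{p,q\}$ as leaders fails. Then some eigenvector has its support in $\{p,q\}$. By Lemma 1(iii) this support is homogeneous, and in particular it equals $\{p,q\}$. ∎

### 3.2 Triple destructive nodes

**Definition 2.** Three nodes are *TCD nodes* if they form a homogeneous set.

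**Remark 1.** The definition in [4] also requires the three nodes to induce one of four topologies. These are all the graphs on three nodes, so the two definitions agree.

**Theorem 2.** *Let $p,q,r$ be distinct nodes and $|\mathcal V|\ge4$. Some choice of leaders from $\mathcal V\setminus\{p,q,r\}$ makes (1) controllable if and only if $p,q,r$ are not TCD nodes and no two of them are DCD nodes.*

*Proof.* If $\{p,q,r\}$ contains a homogeneous set, every such choice fails by Lemma 1(i). Conversely, if taking all other nodes as leaders fails, some eigenvector has its support in $\{p,q,r\}$. This support is homogeneous by Lemma 1(iii). ∎

### 3.3 Quadruple destructive nodes

#### 3.3.1 Designed quadruples

This subsection is not needed for the five-node theorem. Every graph produced by the design procedure of [4] has distinct nodes $p,q,s_1,s_2,t_1,t_2$ with the following properties, where $Q=\{s_1,s_2,t_1,t_2\}$.

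- (a) Each $s_i$ is adjacent either to both of $p,q$ and exactly one of $t_1,t_2$, or to neither of $p,q$ and both of $t_1,t_2$. The same holds with the letters $s$ and $t$ exchanged.
- (b) Each of $p,q$ is adjacent to exactly one $s_i$ and exactly one $t_j$.
- (c) Each node outside $Q\cup\{p,q\}$ is adjacent to all of $Q$ or to none of it.

**Theorem 3.** *If (a)–(c) hold and $Q$ consists of followers, then (1) is uncontrollable.*

*Proof.* As in [4], let $y$ equal $1$ at $s_1,s_2$, equal $-1$ at $t_1,t_2$, and vanish elsewhere. Outside $Q$, both sides of (2) are zero by (b) and (c). Let $\sigma$ count the nodes in (c) that are adjacent to all of $Q$. For $k\in Q$, property (a) makes the right side of (2) equal to $(\sigma+2+2)y_k$ or $(\sigma+0+4)y_k$. Hence $\mathcal Ly=(\sigma+4)y$, and Proposition 1 applies. ∎

#### 3.3.2 QCD nodes in graphs with five nodes

**Definition 3.** Let $|\mathcal V|=5$ and $v\in\mathcal V$. The four nodes other than $v$ are *QCD nodes* if one of the following holds.

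- **(Q1)** All four are adjacent to $v$.
- **(Q2)** They can be named $p,q,r,s$ so that $\mathcal N_v=\{p,q\}$ and the edges between $\{p,q\}$ and $\{r,s\}$ are exactly $pr$ and $qs$.

Thus (Q2) describes the path $r,p,v,q,s$ with the optional extra edges $pq$ and $rs$. In [4], QCD nodes are defined by drawings, and Remark 2 compares the two definitions.

**Lemma 2.** *Let $|\mathcal V|=5$. If $\mathcal L$ has an eigenvector $y$ with support $\mathcal V\setminus\{v\}$, then the nodes of this support are QCD nodes.*

*Proof.* By connectedness and Lemma 1(ii), $v$ has two or four neighbors. Four neighbors give (Q1). Otherwise let $\mathcal N_v=\{p,q\}$, and call the remaining nodes $r,s$. By Lemma 1(ii), $y$ sums to zero on each of these pairs. After scaling $y$, and exchanging $r,s$ if necessary,
$$(y_p,y_q,y_r,y_s)=(1,-1,t,-t),\qquad t>0.$$
Equation (2) at $p$, $q$ and $r$, divided by $y_p$, $y_q$ and $y_r$ respectively, gives
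$$\lambda=1+2A_{pq}+(1-t)A_{pr}+(1+t)A_{ps}, \tag{3}$$
$$\lambda=1+2A_{pq}+(1-t)A_{qs}+(1+t)A_{qr}, \tag{4}$$
$$\lambda=2A_{rs}+(1-t^{-1})A_{pr}+(1+t^{-1})A_{qr}. \tag{5}$$

Subtracting (4) from (3) yields
$$(1-t)(A_{pr}-A_{qs})=(1+t)(A_{qr}-A_{ps}). \tag{6}$$
The left side has absolute value less than $1+t$, so $A_{qr}=A_{ps}$.

Subtracting (5) from (3) now yields
$$(t-t^{-1})(A_{pr}-A_{ps})=1+2(A_{pq}-A_{rs}).$$
The right side is odd, hence nonzero. Therefore $A_{pr}\ne A_{ps}$ and $t\ne1$, and then (6) gives $A_{pr}=A_{qs}$.

Altogether $A_{pr}=A_{qs}\ne A_{ps}=A_{qr}$. This is (Q2), up to exchanging $r$ and $s$. ∎

**Theorem 4.** *Let the connected graph $\mathcal G$ have five nodes. For any choice of leaders, system (1) is controllable if and only if the followers contain no DCD pair, no TCD triple and no QCD quadruple. In particular, with a single leader $v_1$ and followers $v_2,\dots,v_5$, it is controllable if and only if*

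- *$v_2,v_3,v_4,v_5$ are not QCD nodes,*
- *no three of them are TCD nodes, and*
- *no two of them are DCD nodes.*

*Proof.* (*Necessity*) DCD pairs, TCD triples and quadruples of type (Q1) are homogeneous, so Lemma 1(i) applies to them. For type (Q2), the only leader is $v$, and the symmetry argument of [9] applies as follows. The vectors
$$(y_v,y_p,y_q,y_r,y_s)=(0,a,-a,b,-b)$$
form an invariant plane, on which $\mathcal L$ acts by
$$(a,b)\mapsto\big((2+2A_{pq})a-b,\ (1+2A_{rs})b-a\big). \tag{7}$$
This plane contains an eigenvector, so (1) is uncontrollable by Proposition 1.

(*Sufficiency*) If (1) is uncontrollable, some eigenvector has a support $S$ consisting of followers, and $|S|\le4$. If $|S|\le3$, then $S$ is a DCD pair or a TCD triple by Lemma 1(iii). If $|S|=4$, it is a QCD quadruple by Lemma 2. ∎

**Remark 2.** Definition 4 of [4] lists the eleven graphs of type (Q1) and four graphs in which $v$ has two neighbors. Two of those four share a follower subgraph. Type (Q2) likewise gives four graphs: the path, the bull, the five-cycle and the house, with follower subgraphs $2K_2$, $P_4$, $P_4$ and $C_4$.

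I had access to the text of [4] but not to its drawings, so the identification is made through Lemma 4 of [4]. That lemma describes the drawn graphs as exactly those having an eigenvector with support $\mathcal V\setminus\{v\}$. Definition 3 describes the same class. One direction is Lemma 2. The converse, which Theorem 4 does not use, is checked as follows.

- For (Q2), the map (7) has nonzero off-diagonal entries, so its eigenvectors have $ab\ne0$.
- For (Q1), suppose the four nodes split into nonempty sets $X,Y$ with all or none of the edges between them. The standard vector equal to $|Y|$ on $X$, $-|X|$ on $Y$ and $0$ at $v$ (cf. [8]) has eigenvalue $5$ or $1$, respectively.
- For (Q1) with no such split, $\mathcal G-v$ and its complement are both connected, so each has three edges. Then $\mathcal G-v$ is a tree other than a star, that is, a path. The values $1,-1,-1,1$ along it, with $0$ at $v$, give eigenvalue $3$.

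## 4 Conclusion

The five-node characterization follows from two observations. First, a node where an eigenvector vanishes divides the support into two parts of sum zero. This settles pairs and triples and leaves only the pattern $(1,-1,t,-t)$ for non-homogeneous quadruples. Second, for that pattern the inequality $|1-t|<1+t$ and the parity of the leader's contribution force a perfect matching between the two pairs. The four exceptional graphs thus come out of a single computation.
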